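\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}

\title{\textbf{Finite-order metric depths that peak at all centers of angular symmetry are functions of the mean distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metric lens, spatial and Oja depths have finite order: each averages a fixed kernel of the distances between an object and finitely many observations. We determine all such depths that are maximized at every center of angular symmetry in every metric space. Away from the atoms of the distribution, the expected kernel must be a polynomial in the mean distance to the data. Only measurability of the kernel is assumed, and bounded kernels are forced to be trivial. For smooth kernels and finitely supported distributions, the same conclusion holds within the class of Hadamard spaces. We also disprove, for first-order stochastic dominance, a conjecture of Zamanifarizhandi and Virta on the maximizer of the metric Oja depth. Central symmetry behaves differently: we construct a bounded, scale-invariant depth of order three that is maximized at every center of central symmetry in every metric space.
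\end{abstract}

\section{Introduction}

\subsection{Background}

A depth function ranks points by their centrality, and its maximizer serves as an estimate of location. The basic guarantee that this estimate has the right target is \emph{maximality at the center}, one of the axioms of Zuo and Serfling \cite{ZS}: a center of symmetry should be a deepest point. In Euclidean space, the half-space depth, the spatial depth \cite{VZ} and the Oja depth \cite{Oja} have this property under the weak assumption of angular symmetry \cite{Liu}.

For object data, which reside in a metric space, a common way to obtain a depth is to write a Euclidean formula in terms of distances and then use it in every space. This has produced the metric lens depth \cite{KL,CFGM,GNF}, the metric spatial depth \cite{Virta}, and the metric Oja depth of Zamanifarizhandi and Virta \cite{ZV}. All three are estimated by $U$-statistics of the distance matrix. The last paper observes that its depth lacks a matching notion of symmetry. It proposes to define a center by how nearly it lies between pairs of observations, and conjectures that such a center is the deepest object.

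This raises a question about the whole approach: which distance formulas find the center in every metric space? To our knowledge, it has not been studied. Half-space constructions \cite{DL,HS,JCM} optimize over the space or its boundary and are not of this form. The closest results that we know of are the axiomatic descriptions of medians on trees and median graphs \cite{FV,MMR}. These rest on an axiom of consistency under the pooling of samples, which we do not assume.

\subsection{Contributions}

(i) We classify the depths of any finite order that are maximal at all centers of angular symmetry in all metric spaces (Theorem~\ref{th:main}). Away from atoms, such a depth depends on the object $x$ only through $\E\,d(x,X)$, the objective of the Fr\'echet median. Thus no redesign of the lens, spatial or Oja kernel can satisfy the axiom and still distinguish two such objects with the same mean distance. For smooth kernels, Hadamard spaces already force this (Theorem~\ref{th:had}).

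(ii) We show that no kernel which reproduces the Oja or the spatial depth on all Euclidean spaces satisfies the axiom in all metric spaces, even under central symmetry (Theorem~\ref{th:ext}). We also give a counterexample to the conjecture of \cite{ZV}, with strict first-order dominance at every threshold (Theorem~\ref{th:conj}).

(iii) We show that under central symmetry the axiom can be met in all metric spaces by a bounded, scale-invariant kernel, at the computational cost of the metric Oja depth (Theorems~\ref{th:new} and~\ref{th:rob}).

Table~\ref{tab} summarizes the results for particular depths.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Depth & Order & Bounded kernel & Angular & Central\\
\midrule
Mean distance & 1 & No & Yes & Yes\\
Metric lens & 2 & Yes & No & No\\
Metric spatial & 2 & Yes & No & No\\
Metric Oja & 2 or 3 & No & No & No\\
Depth of Section~\ref{sec:new} & 3 & Yes & No & Yes\\
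\bottomrule
\end{tabular}
\caption{The last two columns state whether the depth is maximal at the center, in all metric spaces, under the given kind of symmetry.}
\label{tab}
\end{table}

\subsection{Contents}

Section~\ref{sec:rev} recalls the existing depths and defines the two symmetries. Section~\ref{sec:ang} contains the classification and the negative results, Section~\ref{sec:new} the new depth, and Section~\ref{sec:con} some open questions. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Review of metric depths and symmetry}\label{sec:rev}

Throughout, $(\X,d)$ is a complete separable metric space and $X,X_1,X_2,\ldots$ are independent objects with Borel distribution $P$.

A \emph{kernel of order $k$} is a real Borel function of the matrix of distances between $k+1$ objects. We write it as $h(x;y_1,\ldots,y_k)$ and take it, without loss of generality, to be symmetric in the $y_i$. The same kernel is used in every space. A \emph{depth of order $k$} is a strictly decreasing function of
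\[
F(x;P):=\E\,h(x;X_1,\ldots,X_k),
\]
so the deepest objects are the minimizers of $F$. The simplest example of $F$ is the mean distance $m(x):=\E\,d(x,X)$.

For further examples, let $B_r$ be the $r\times r$ matrix with entries $\{d^2(x,y_i)+d^2(x,y_j)-d^2(y_i,y_j)\}/2$, and put
\begin{align*}
A(x,y_1,y_2)&:=\frac{d^2(x,y_1)+d^2(x,y_2)-d^2(y_1,y_2)}{2d(x,y_1)d(x,y_2)},\\
h_{r,\lambda}(x;y_1,\ldots,y_r)&:=\Big\{\det B_r+\lambda\prod_{i=1}^r d^2(x,y_i)\Big\}^{1/2}.
\end{align*}
The metric lens depth has the kernel $\mathbb I\{d(y_1,y_2)\le\max_i d(x,y_i)\}$. The metric spatial depth has the kernel $A$, set to zero if $x\in\{y_1,y_2\}$. The quantities $D_{O2}$ and $D_{O3}$ of \cite{ZV} equal $1/(1+F)$ for the kernels $h_{2,0}$ and $h_{3,4}$. In a Euclidean space, $h_{r,0}/r!$ is the volume of the simplex with vertices $x,y_1,\ldots,y_r$, the kernel used by Oja.

As in \cite{ZV}, $L(y,x,z)$ means that $x$ lies between $y$ and $z$, that is, $d(y,z)=d(y,x)+d(x,z)$. We use the following two notions of symmetry.
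\begin{itemize}
\item $P$ is \emph{angularly symmetric} about $\mu$ if $P\{\mu\}=0$ and there is a pair $(X,X')$, with both marginals equal to $P$, such that $L(X,\mu,X')$ holds almost surely.
\item $P$ is \emph{centrally symmetric} about $\mu$ if the support of $P$ has an isometric involution $\sigma$ that preserves $P$ and satisfies $d(y,\mu)=d(\sigma y,\mu)=d(y,\sigma y)/2$.
\end{itemize}
In a Euclidean space, the first condition says that $(X-\mu)/\|X-\mu\|$ has a symmetric distribution, and the second says the same of $X-\mu$. These are the classical notions. For positive definite matrices with the affine invariant metric, $\sigma y=\mu y^{-1}\mu$.

Under either symmetry, with $X'=\sigma X$ in the second case, the triangle inequality gives
\begin{equation}\label{eq:med}
2m(\mu)=\E\,d(X,X')\le 2m(x)\qquad\text{for all }x.
\end{equation}
This is the familiar comparison between matchings and medians; see \cite{TM}. Hence the mean distance always finds the center.

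\section{Depths that are maximal at angular centers}\label{sec:ang}

\subsection{General metric spaces}

We say that a kernel has \emph{property} (A) on a class of spaces if
\[
F(\mu;P)\le F(x;P)
\]
whenever $P$ is a finitely supported distribution on one of these spaces, $P$ is angularly symmetric about $\mu$, and $P\{x\}=0$. Our main result describes all such kernels.

\begin{theorem}\label{th:main}
A kernel $h$ of order $k$ has property \textup{(A)} on all finite metric spaces if and only if the following two conditions hold.
\begin{enumerate}
\item[(i)] There are symmetric functions $c_j$ of the mutual distances of $k-j$ objects, $j=0,\ldots,k$, such that in every metric space
\begin{equation}\label{eq:form}
h(x;y_1,\ldots,y_k)=\sum_{I\subseteq\{1,\ldots,k\}}c_{|I|}\big((y_i)_{i\notin I}\big)\prod_{i\in I}d(x,y_i)
\end{equation}
whenever $x\notin\{y_1,\ldots,y_k\}$. Equivalently, for finitely supported $P$ with $P\{x\}=0$,
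\begin{equation}\label{eq:poly}
F(x;P)=q_P\{m(x)\},\qquad q_P(u):=\sum_{j=0}^k\binom kj\,\E\,c_j(X_1,\ldots,X_{k-j})\,u^j .
\end{equation}
\item[(ii)] If a finitely supported $P$ is angularly symmetric about $\mu$, then $q_P(u)\ge q_P\{m(\mu)\}$ for all $u\ge m(\mu)$.
\end{enumerate}
\end{theorem}

The hypothesis concerns only symmetric distributions, but it determines the form of the depth for all distributions. Indeed, by \eqref{eq:form}, formula \eqref{eq:poly} holds for any $P$ such that $P\{x\}=0$ and the expectations in it are finite. The distances between observations may affect the polynomial $q_P$, but they cannot separate two objects with the same mean distance.

Condition (ii) holds, for example, when all $c_j$ are nonnegative. One such kernel is $2d(x,y_1)d(x,y_2)d(x,y_3)$, which is what remains of the metric Oja kernel $h_{3,4}$ when its determinant is deleted.

\begin{corollary}\label{cor:bdd}
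If a bounded kernel has property \textup{(A)} on all finite metric spaces, then for every $P$ its depth is constant on $\{x:P\{x\}=0\}$.
\end{corollary}

We add three remarks on the assumptions. First, every finite metric space embeds isometrically in $C[0,1]$, so it is enough to require (A) on this one space of curves.

Second, it is enough to require (A) for distributions with a unique center. To see this, join two new points to $\mu$ by edges of length one and give each a small mass. By \eqref{eq:med}, $\mu$ is then the only center, and $F$ is continuous as the added mass tends to zero.

Third, finite order is essential. Consider
\[
1-\sup_{z\ne x}\frac{[\E\{d(x,X)-d(z,X)\}]_+}{d(x,z)} .
\]
This quantity lies in $[0,1]$ and equals one at every angular center. In a Euclidean space, convexity shows that away from atoms it is the spatial depth of \cite{VZ}. Its computation, however, involves a search over the space.

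\subsection{Hadamard spaces}

The proof of Theorem~\ref{th:main} uses spaces in which shortest paths are not unique. The next result shows that, for smooth kernels, this is not the cause of the rigidity. Recall that a Hadamard space is a complete CAT(0) space \cite{BH}. Its geodesics are unique, and examples include Hilbert spaces, complete metric trees and the positive definite matrices.

Call a kernel \emph{smooth} if it can be written as $H(\ell_1,\ldots,\ell_k;\Delta)$, where $\ell_i=d(x,y_i)$ and $\Delta=(d(y_i,y_j))_{i,j}$, the function $H$ is defined for all $\ell\in(0,\infty)^k$, and $H$ and all its partial derivatives in $\ell$ are jointly continuous in $(\ell,\Delta)$. The metric spatial kernel is smooth.

\begin{theorem}\label{th:had}
Let a smooth kernel of order $k$ have property \textup{(A)} on all Hadamard spaces. Then, for each finitely supported $P$ on a Hadamard space, there is a polynomial $q$ of degree at most $k$ such that $F(x;P)=q\{m(x)\}$ whenever $P\{x\}=0$. If the kernel is bounded, $q$ can be taken constant.
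\end{theorem}

Euclidean spaces alone force nothing of the kind, since the spatial kernel is smooth and bounded and has property (A) on them.

\subsection{Consequences for the Oja depth}

A metric depth is regarded in \cite{ZV} as a true generalization if it recovers its classical counterpart on Euclidean data. Accordingly, we say that a kernel $h$, of any order, \emph{extends} $h_0$ if the two have the same expectation for every object and every finitely supported distribution in every Euclidean space. The values of $h$ on non-Euclidean configurations are left free. This freedom does not help, even under central symmetry.

\begin{theorem}\label{th:ext}
Let $h$ extend either $A$ or $h_{r,\lambda}$, where $r\ge2$ and $\lambda\ge0$.
\begin{enumerate}
\item[(i)] On some finite metric space there is a distribution, both centrally and angularly symmetric about $\mu$, for which $\mu$ is not a deepest object.
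\item[(ii)] If $h$ is bounded on bounded sets of distance matrices, then on some Hadamard space there is a compactly supported distribution, angularly symmetric about $\mu$, for which $\mu$ is not a deepest object.
\end{enumerate}
Statement \textup{(i)} also holds for the metric lens depth.
\end{theorem}

The concluding section of \cite{ZV} proposes a different notion of center: an object $x_0$ such that $A(x_0,X_1,X_2)$ is stochastically smaller than $A(x,X_1,X_2)$ for every $x\ne x_0$, in a strict sense that is left unspecified. It is conjectured there that such an $x_0$ uniquely maximizes $D_{O3}$. This fails even when the distribution functions are strictly ordered wherever they can be.

\begin{theorem}\label{th:conj}
There are a compact subset $\X$ of a metric tree, an atomless distribution $P$ on $\X$, and objects $x_0,x_1\in\X$ such that
\[
\Prob\{A(x_0,X_1,X_2)>s\}<\Prob\{A(x,X_1,X_2)>s\}
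\]
for all $x\in\X\setminus\{x_0\}$ and all $s\in[-1,1)$, while $D_{O3}(x_0)<D_{O3}(x_1)$.
\end{theorem}

Since $A$ takes values in $[-1,1]$, the example also refutes the conjecture for every order that is implied by this one.

\section{New depth for centrally symmetric data}\label{sec:new}

\subsection{Population-level properties}

Corollary~\ref{cor:bdd} might suggest that no nontrivial bounded kernel can find a center in all metric spaces. For central symmetry this is false. Put
\[
M:=\max_{i\le3}d(x,X_i),\qquad S:=\max_{i,j\le3}d(X_i,X_j),
\]
and define
\begin{equation}\label{eq:new}
D_T(x;P):=\E\left\{\frac{3S^2}{3S^2+(2M-S)^2}\right\},
\end{equation}
where $0/0:=1$. The subscript refers to the random triangle $X_1,X_2,X_3$. We always have $2M\ge S$, so the integrand measures how close the smallest ball around $x$ that contains the triangle comes to having radius $S/2$. The depth takes values in $[0,1]$, needs no moment assumptions, and does not change when the metric is multiplied by a constant.

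\begin{theorem}\label{th:new}
Let $P$ be centrally symmetric about $\mu$. Then $D_T(x;P)\le D_T(\mu;P)$ for all $x\in\X$, with equality if and only if $d(x,X)=d(\mu,X)$ almost surely.
\end{theorem}

The equality case cannot be improved, since no kernel distinguishes two objects with the same distances to the data. It makes $\mu$ the unique deepest object if $\mu$ belongs to the support of $P$. The same is true if midpoints are unique, as they are in Hadamard spaces and strictly convex normed spaces.

The next result shows that the depth vanishes at infinity and that its maximizers resist contamination.

\begin{theorem}\label{th:rob}
For any $P$ and $z\in\X$, we have $D_T(x;P)\to0$ as $d(x,z)\to\infty$. If $P$ is centrally symmetric about $\mu$, then $D_T(\mu;P)\ge3/4$. In that case there is a ball, depending only on $P$, which contains every object that is at least as deep as $\mu$ with respect to $(1-\varepsilon)P+\varepsilon Q$, for any distribution $Q$ and any $\varepsilon\le1/6$.
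\end{theorem}

\subsection{Sample-level properties}

The sample depth $D_{T,n}$ averages the integrand of \eqref{eq:new} over all triples of distinct indices. Given the distance matrix, the depths of all $n$ observations take $\mathcal O(n^4)$ operations, as for the metric Oja depth. Because the kernel is bounded, Hoeffding's inequality for $U$-statistics \cite{Hoe} gives
\[
\Prob\{|D_{T,n}(x)-D_T(x;P)|\ge u\}\le2\exp(-2\lfloor n/3\rfloor u^2)
\]
for each fixed $x$ and $u>0$, in every space and for every $P$.

\section{Conclusions}\label{sec:con}

For depths of finite order that are meant for arbitrary object data, the choice of symmetry decides what is possible. Angular symmetry leaves only functions of the mean distance. Central symmetry admits bounded, scale-invariant depths, though not extensions of the Oja or spatial kernel.

We have not settled the following questions. (a) Can a nontrivial bounded, scale-invariant kernel of order two be maximal at all centers of central symmetry? (b) Does Theorem~\ref{th:had} hold for all continuous kernels? (c) Which kernels have property (A) on one given manifold, such as the positive definite matrices of a fixed size? Our proofs enlarge the space, so they do not answer this.

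\appendix

\section{Proofs for Section~\ref{sec:ang}}\label{app:A}

For a signed measure $w$, write $F(x;w)=\int h(x;\cdot)\,dw^{\otimes k}$, a homogeneous polynomial in $w$. We use two standard facts. A polynomial that vanishes on a finitely generated convex cone vanishes on the linear span of the cone. A symmetric multilinear form is determined by its values on the diagonal (polarization).

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:bdd}}

A \emph{profile} on a finite metric space $Y$ is a function $\ell:Y\to(0,\infty)$ with
\[
|\ell(y)-\ell(z)|\le d(y,z)\le\ell(y)+\ell(z).
\]
Profiles are the distance functions of points that can be added to $Y$. Two distinct profiles $\ell,\ell'$ are realized simultaneously by points $x,x'$ with $d(x,x')=\max|\ell-\ell'|$; see \cite{Kat}. We write $F(\ell;w)$ for $F(x;w)$.

\begin{lemma}\label{lem:bal}
Assume \textup{(A)} on all finite metric spaces. Let $\ell,\ell'$ be profiles on $Y$ and put $t=\ell'-\ell$. If a signed measure $w$ on $Y$ satisfies $w\{t=\tau\}=w\{t=-\tau\}$ for every $\tau$, then $F(\ell;w)=F(\ell';w)$.
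\end{lemma}

\begin{proof}
We may assume that $\ell\ne\ell'$. Realize the profiles by $x,x'$ and put $\Lambda=d(x,x')$. For each $\tau\in t(Y)\cup-t(Y)\cup\{0\}$, add a point $p_\tau$, joined to $x$ and $x'$ by edges of lengths $\Lambda-\tau/2$ and $\Lambda+\tau/2$. Add also a second copy $p_0'$ of $p_0$, and use the shortest path metric. Since $|\tau|\le\Lambda$, the old distances are unchanged and each new edge is a shortest path. Hence $t=d(x',\cdot)-d(x,\cdot)$ takes the value $\tau$ at $p_\tau$.

Let $p$ be a new point and $u\notin\{p,x,x'\}$. Then
\[
d(p,u)=\min\{d(p,x)+d(x,u),\ d(p,x')+d(x',u)\}.
\]
If $t(p)+t(u)=0$, the two sums agree, so both $x$ and $x'$ lie between $p$ and $u$. Consider the cone generated by the measures $\delta_p+\delta_u$ for all such pairs. Every probability measure in it is angularly symmetric about both $x$ and $x'$. Applying (A) twice, we find that $F(x;\cdot)-F(x';\cdot)$ vanishes on the cone, and hence on its span.

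If $y\in Y$ and $t(y)=0$, the span contains
\[
2\delta_y=(\delta_y+\delta_{p_0})+(\delta_y+\delta_{p_0'})-(\delta_{p_0}+\delta_{p_0'}).
\]
It therefore contains $w$, because the assumption on $w$ gives
\[
w=\sum_{t(y)=0}w_y\delta_y+\sum_{t(y)\ne0}w_y(\delta_y+\delta_{p_{-t(y)}})-\sum_{\tau>0}w\{t=\tau\}(\delta_{p_\tau}+\delta_{p_{-\tau}}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume (A). The idea is to use Lemma~\ref{lem:bal} to transfer the distances $d(x,y)$ from the data to auxiliary points that carry no geometric information.

\emph{Step 1: auxiliary points.} Fix a finite space $Y$ and $R>\operatorname{diam}Y$. Add a finite set $Z$, each point of which is at distance $2R$ from all other points. The following are profiles on $Y\cup Z$:
\begin{itemize}
\item type I: a profile $\ell\le R$ on $Y$, and the value $2R$ on $Z$;
\item type II: the value $R$ on $Y$, and $R+r(z)$ at $z\in Z$, with arbitrary \emph{labels} $r(z)\in[0,R]$.
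\end{itemize}
Define a symmetric function $g$ on $(Y\sqcup[0,R])^k$ as the value of $h$ under a profile of type II, where each argument $r\in[0,R]$ stands for a separate point of $Z$ with label $r$. Extend $g$ multilinearly to finitely supported signed measures, and put $G(\omega)=g(\omega,\ldots,\omega)$.

A \emph{cloud} of mass $a\in\R$ is a set of $N$ points of $Z$ with a common label, each of mass $a/N$. Add to a measure $w$ on $Y$ finitely many disjoint clouds, with masses $a_i$ and labels $r_i$. The $k$-tuples that repeat a point of $Z$ have total absolute mass $O(1/N)$. Moreover, the values of $h$ that occur lie in a finite set that does not depend on $N$. Thus, as $N\to\infty$, the value of $F$ under the profile of type II tends to $G(w+\sum_ia_i\delta_{r_i})$. Under a profile of type I all points of $Z$ are interchangeable, so the value of $F$ tends to $F(\ell;w)$ if $\sum_ia_i=0$.

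\emph{Step 2: transfer of the distances.} Let $\ell\le R$ be a profile and $w$ a signed measure on $Y$. For each $y\in Y$, add one cloud with mass $w_y$ and label $\ell(y)$, and another with mass $-w_y$ and label $R$. When we pass from type I to type II, the profile changes by $R-\ell(y)$ at $y$, by $\ell(y)-R$ on the first cloud, and by zero on the second. So Lemma~\ref{lem:bal} applies, and letting $N\to\infty$ gives
\[
F(\ell;w)=G\Big(\sum_yw_y(\delta_y+\delta_{\ell(y)}-\delta_R)\Big).
\]
By polarization, if $x$ has profile $\ell$, then
\begin{equation}\label{eq:transfer}
h(x;y_1,\ldots,y_k)=g\big(\delta_{y_1}+\delta_{\ell(y_1)}-\delta_R,\ldots,\delta_{y_k}+\delta_{\ell(y_k)}-\delta_R\big).
\end{equation}

\emph{Step 3: $g$ is affine in each label.} Let $r,r'\in[0,R]$ and $\bar r=(r+r')/2$. Take two clouds of equal mass $a$, and change their labels from $r,r'$ to $\bar r,\bar r$, keeping everything else fixed. Lemma~\ref{lem:bal} applies again, and in the limit
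\[
G(\omega+a\delta_r+a\delta_{r'})=G(\omega+2a\delta_{\bar r})
\]
for all $\omega$ and $a$. Differentiating at $a=0$ and polarizing in $\omega$, we get
\[
g(r,u_2,\ldots,u_k)+g(r',u_2,\ldots,u_k)=2g(\bar r,u_2,\ldots,u_k)
\]
for all $u_2,\ldots,u_k\in Y\sqcup[0,R]$. This is Jensen's equation, whose Borel solutions on an interval are affine \cite{Kuc}. Hence, in any argument of $g$, we may replace $\delta_r-\delta_R$ by $(r-R)\xi$, where $\xi=(\delta_R-\delta_0)/R$. Expanding \eqref{eq:transfer} now gives \eqref{eq:form}, with
\[
c_j(y_1,\ldots,y_{k-j})=g(\underbrace{\xi,\ldots,\xi}_{j},\delta_{y_1}-R\xi,\ldots,\delta_{y_{k-j}}-R\xi).
\]

\emph{Step 4: conclusion.} By construction, $c_j$ depends only on $R$ and on the mutual distances of its arguments. To remove $R$, take $R'>R$ and the constant profiles $\ell\equiv u$, with $\operatorname{diam}Y<u<R$. For each distribution $P$ on $Y$, both choices represent $F(\ell;P)$ as a polynomial in $u$. The coefficients must agree, and by polarization so do the functions $c_j$. This proves (i).

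Joining a new point to $\mu$ by an edge produces any mean distance $u>m(\mu)$, so (A) implies (ii). Conversely, (i), (ii) and \eqref{eq:med} imply (A).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bdd}]
For finitely supported $P$, the constant profiles $\ell\equiv u$ show that $q_P(u)$ stays bounded as $u\to\infty$. Thus $q_P$ is constant. By polarization, $c_j=0$ for $j\ge1$, and the claim follows from \eqref{eq:form}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:had}}

Hadamard spaces are closed under $\ell_2$-products and under gluing at a point \cite[Chapters II.1 and II.11]{BH}. We may take $H$ to be invariant under permutations of the $y_i$. Write $\partial_i=\partial/\partial\ell_i$.

\emph{Step 1: a first-order condition.} Let $\X$ be a Hadamard space, and let $y,z,y_2,\ldots,y_k$ be points of $\X\setminus\{x\}$. Form $\mathcal Y$ by gluing the midpoint of a segment $[p,p']$ to $x$, and work in $\R\times\mathcal Y$.

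For $u\in\mathcal Y\setminus\{x\}$ and a law $\varphi$ on $\R$, let $\nu(u,\varphi)$ be the law of $(V d(x,u),u)$, where $V\sim\varphi$. Let $\check\varphi$ be the law of $-V$. If $L(u,x,u')$ holds, then $(0,x)$ lies between $(Vd(x,u),u)$ and $(-Vd(x,u'),u')$. For a symmetric law $\varphi_0$, consider the cone generated by
\begin{gather*}
\nu(y,\varphi)+\nu(p,\check\varphi),\qquad \nu(z,\varphi)+\nu(p,\check\varphi),\qquad \nu(p,\varphi_0)+\nu(p',\varphi_0),\\
\nu(y_i,\varphi_0)+\nu(p,\varphi_0),\qquad \nu(y_i,\varphi_0)+\nu(p',\varphi_0),\qquad i=2,\ldots,k.
\end{gather*}
Every probability measure in this cone is angularly symmetric about $(0,x)$.

Take $\varphi=\delta_\eta$, with $\eta>0$, and $\varphi_0=\delta_0$. By (A), the polynomial $w\mapsto\frac{d}{ds}F((s,x);w)|_{s=0}$ vanishes on the cone, and hence on its span. The span contains $\nu(y,\varphi)-\nu(z,\varphi)$ and every $\nu(y_i,\varphi_0)$. By polarization,
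\begin{equation}\label{eq:foc}
\frac{d}{ds}\bigg|_{s=0}\int h((s,x);\cdot)\,d\Big[\{\nu(y,\varphi)-\nu(z,\varphi)\}\otimes\bigotimes_{i=2}^k\nu(y_i,\varphi_0)\Big]=0 .
\end{equation}
At $s=0$, the distance from $(s,x)$ to $(0,y_i)$ has derivative zero. The distances to the lifts of $y$ and $z$ both have derivative $-\eta/\sqrt{1+\eta^2}$. Dividing by this number and letting $\eta\to0$, we obtain
\begin{equation}\label{eq:free}
\partial_1H(x;y,y_2,\ldots,y_k)=\partial_1H(x;z,y_2,\ldots,y_k).
\end{equation}

\emph{Step 2: higher derivatives.} Call a derivative $J$ of $H$ \emph{free} if, in every Hadamard space, $J(x;y_1,\ldots,y_k)$ does not depend on $y_1$, all $y_i$ being different from $x$. By \eqref{eq:free}, $\partial_1H$ is free.

Let $J$ be free, and consider the identity
\[
J((s,x);y,y_2,\ldots,y_k)=J((s,x);z,y_2,\ldots,y_k)
\]
in $\R\times\X$. Place one of $y,y_2,\ldots,y_k$ at height $\eta$, and the others and $z$ at height zero. Differentiate at $s=0$, divide by the derivative of the one distance that changes to first order, and let $\eta\to0$. If the raised point is $y_i$, $i\ge2$, this shows that $\partial_iJ$ is free. If it is $y$, this shows that $\partial_1J=0$ on all configurations in Hadamard spaces.

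Put $H_j=\partial_1\cdots\partial_jH$. By induction and symmetry, on such configurations $H_j$ does not depend on $y_1,\ldots,y_j$, and $\partial_iH_j=0$ for $i\le j$.

\emph{Step 3: integration.} Regard $P$ as a distribution on $\{0\}\times\X$, and let $U$ be the complement of its support in $[0,\infty)\times\X$. Any two points of $U$ are joined by a Lipschitz path in $U$. Put $F_j(x)=\E\,H_j(x;X_1,\ldots,X_k)$ for $x\in U$. Along such a path, the chain rule and Step 2 give, almost everywhere, $\dot F_k=0$ and
\[
\dot F_j=(k-j)\,\E\{H_{j+1}\,\dot\ell_{j+1}\}=(k-j)F_{j+1}\,\dot m,\qquad j<k.
\]
The last equality holds because $H_{j+1}$ does not depend on $X_{j+1}$. By downward induction, $F_j$ is a polynomial in $m$ of degree at most $k-j$ on $U$. The case $j=0$ is the first claim. The second follows because $m$ is unbounded on $U$. \qed

\subsection{Proof of Theorem~\ref{th:ext}}

Let $h_0$ be the kernel that is extended, and let $r$ be its order. By adding unused arguments to $h$ and symmetrizing, we may assume that $k\ge r$. By polarization, on Euclidean configurations $h$ is the average of $h_0$ over the $r$-element subsets of its arguments.

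(i) Take points $\mu$, $x$ and $y_i^\pm$, $i=1,\ldots,N$, with
\[
d(\mu,y_i^\pm)=1,\qquad d(x,y_i^\pm)=1\pm t,\qquad d(x,\mu)=t,\qquad d(y_i^+,y_i^-)=2,
\]
and with distance $\sqrt2$ between points with different indices. This is a metric for $0<t\le1/4$. The uniform distribution on the $y_i^\pm$ is centrally and angularly symmetric about $\mu$.

Fix a small $t$. For $k$ points with different indices, the matrix $B_k$ at $\mu$ or at $x$ is $I+O(t)$. It is positive definite, so the configuration is Euclidean. The other $k$-tuples have probability $O(1/N)$, and the values of $h$ on them lie in a fixed finite set. As $N\to\infty$, $F(x;P)$ therefore tends to the mean of $h_0$ at $\ell_i=1+\epsilon_it$, where the $\epsilon_i$ are independent uniform signs. Likewise, $F(\mu;P)$ tends to the same quantity at $t=0$.

For $h_0=A$, this mean is $-t^2/(1-t^2)^2$. For $h_0=h_{r,\lambda}$, we have $A(x,y_i,y_j)=(\epsilon_i+\epsilon_j)t+O(t^2)$, so that
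\[
h_0=\prod_{i\le r}(1+\epsilon_it)\,\Big\{1+\lambda-t^2\sum_{i<j\le r}(\epsilon_i+\epsilon_j)^2+O(t^3)\Big\}^{1/2}.
\]
The mean is $\sqrt{1+\lambda}-\binom r2t^2/\sqrt{1+\lambda}+O(t^3)$. In both cases $F(x;P)<F(\mu;P)$ for small $t$ and large $N$.

For the lens depth, replace $\sqrt2$ by $1$, which again gives a metric. Then $F(\mu;P)\to1$ and $F(x;P)\to3/4$.

(ii) Suppose that there is no such distribution. Repeat Step 1 of the previous proof with $\X=\R^k$, $x=0$, $z=e_1$ and $y_i=e_i$. For $y$, take a unit vector with $\langle y,e_i\rangle=b$ for $i\ge2$, where $b>0$ is small.

This time let $\varphi$ and $\varphi_0$ have smooth, compactly supported densities. Moving $(0,x)$ to $(s,x)$ is equivalent to translating these densities. All the integrals are thus differentiable in $s$ without any smoothness of $h$, and \eqref{eq:foc} follows as before.

Equation \eqref{eq:foc} involves only nondegenerate simplices in $\R^{k+1}$, on which $h$ is given by a smooth formula. We may therefore shrink the supports of $\varphi$ and $\varphi_0$ to $\{\eta\}$ and $\{0\}$, and then let $\eta\to0$, to obtain \eqref{eq:free}.

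When $y_2,\ldots,y_r$ are orthonormal, $\det B_r=\ell_1^2-\sum_{j\ge2}(B_r)_{1j}^2$ and $\partial_1(B_r)_{1j}=\ell_1$. Hence the left side of \eqref{eq:free} is $r/k$ times
\[
\frac{1+\lambda-(r-1)b}{\{1+\lambda-(r-1)b^2\}^{1/2}}\quad\text{if }h_0=h_{r,\lambda},\qquad\qquad 1-b\quad\text{if }h_0=A.
\]
The right side is the same expression at $b=0$. For small $b>0$ the two differ, a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:conj}}

Join $x_0$ and $x_1$ by an edge of length one. Attach three edges of length one, the \emph{legs}, to $x_0$. Attach three edges of length $R+1$ to $x_1$, where $R\ge3$, and call their outermost unit segments the \emph{tips}. Let $\X$ consist of the legs, the tips and $x_1$. Let $P$ spread mass $1/4$ uniformly on each leg and mass $1/12$ uniformly on each tip.

Suppose that the paths from $x$ to $y_1$ and $y_2$ share an initial part of length $g$ and then continue for lengths $u_1$ and $u_2$. Then
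\[
A(x,y_1,y_2)=1-\frac{2u_1u_2}{(g+u_1)(g+u_2)}.
\]
At $x_0$, therefore, $A=1$ for pairs on one leg or one tip, $A<0$ for pairs on different tips, and $A=-1$ for all other pairs.

Let $x$ lie on a leg, at distance $r>0$ from $x_0$. When $x_0$ is replaced by $x$, the value of $A$ decreases only for pairs on that leg which $x$ separates. They have probability $r(1-r)/8$. For pairs with one point between $x_0$ and $x$ and the other off that leg, $A$ rises from $-1$ to $1$. They have probability $3r/8$, which gives the strict inequality for all $s$.

Next, let $x$ be $x_1$ or a point of a tip. Now $A$ can decrease only if both points are on tips, which has probability $1/16$. For pairs on different legs, which have probability $3/8$, it rises from $-1$ to at least $1/2$. This settles $s<1/2$.

For $s\ge1/2$, let $r$ be the length of the part of the tip between $x_1$ and $x$, with $r=0$ if $x=x_1$. The pairs that fall from above $s$ to at most $s$ have probability $r(1-r)/72$. The pairs with one point in that part and one on a leg rise from $-1$ to $1$, and have probability $r/8$. In addition, pairs on different legs exceed $s$ with positive probability, since $u_1$ can be arbitrarily small. The strict inequality follows.

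It remains to compare the depths as $R\to\infty$. With $a,b,c$ the values of $A$ for the three pairs of a triple,
\[
h_{3,4}=\ell_1\ell_2\ell_3\sqrt\phi,\qquad \phi=5+2abc-a^2-b^2-c^2\le5 .
\]
There are three kinds of triples.
\begin{itemize}
\item Some point is on a leg. Then the kernel is $O(R^2)$ at $x_1$ and nonnegative at $x_0$.
\item All points are on tips, and two share a tip. Then, say, $a=1$ and $\phi=4-(b-c)^2$. Here $b=c$ at $x_1$ and $b-c=O(1/R)$ at $x_0$, where the distances are larger. So the kernel at $x_1$ exceeds that at $x_0$ by at most $O(R)$.
\item The points are on three different tips. At $x_1$ we have $a=b=c=-1$ and $\phi=0$. At $x_0$, each of $a,b,c$ equals $-1+4/R+O(R^{-2})$, so $\phi=48/R+O(R^{-2})$.
\end{itemize}
The last kind has a fixed positive probability. Hence $F(x_0;P)-F(x_1;P)\ge CR^{5/2}-O(R^2)$ with $C>0$, and this is positive for large $R$. \qed

\section{Proofs for Section~\ref{sec:new}}\label{app:B}

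Put $\rho(w)=w^2/(w^2+3)$. For $S>0$, the integrand of \eqref{eq:new} is $1-\rho(W)$, where $W=2M/S-1\ge0$. We need two elementary inequalities.

\begin{lemma}\label{lem:mono}
For $0\le w\le1$, the function $\Phi_w(\tau)=\rho(w+\tau)+\rho\{(w-\tau)_+\}-2\rho(w)$ is strictly increasing in $\tau\ge0$.
\end{lemma}

\begin{proof}
This is clear for $\tau\ge w$. For $0<\tau<w$, put $\alpha=w+\tau$ and $\beta=w-\tau$. Since $\rho'(w)=6w/(w^2+3)^2$, the derivative $\rho'(\alpha)-\rho'(\beta)$ has the sign of
\[
\sqrt\alpha(\beta^2+3)-\sqrt\beta(\alpha^2+3)=(\sqrt\alpha-\sqrt\beta)\big\{3-\sqrt{\alpha\beta}\,(\alpha+\beta+\sqrt{\alpha\beta})\big\}.
\]
This is positive because $\alpha+\beta\le2$ and $\alpha\beta<1$.
\end{proof}

For $0<s\le2$ and $t>0$, put $w=2/s-1$ and $\tau=2t/s$, and define
\[
\Gamma(s,t)=\rho(w+\tau)+\rho(w-\tau)-2\rho(w).
\]

\begin{lemma}\label{lem:three}
If $0<v<1$, $2-v\le s\le2$ and $t>0$, then $\Gamma(v,t)+3\Gamma(s,t)>0$.
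\end{lemma}

\begin{proof}
With $T=t^2$ and $q_s=1-s+s^2$, a direct calculation gives $\Gamma(s,t)=\frac32T\gamma(s)$, where
\[
\gamma(s)=\frac{s^2\{3(s-1)+T\}}{q_sN_s}
\]
and
\[
N_s=(q_s+T)^2-T(2-s)^2=\big\{q_s+T-\tfrac12(2-s)^2\big\}^2+\tfrac34s^2(2-s)^2 .
\]
Write $v=1-a$ and $s=1+b$, so that $0<a\le b\le1$, and put $\theta=\{1-T/(3a)\}_+$.

We have $q_v\ge3/4$ and $q_v(1+a)=1+a^3\ge1$. The second formula for $N_v$ therefore gives
\begin{equation}\label{eq:loss}
-\gamma(v)\le\frac{4a\,\theta}{q_v(1+a)^2}\le\theta\min\Big\{\frac43,\frac{4a}{1+a}\Big\}.
\end{equation}
Next, $q_s=1+b+b^2\ge3b\ge3a$. Hence $(3b+T)/(q_s+T)\ge3b/q_s$ and $q_s/(q_s+T)>\theta$. As $N_s\le(q_s+T)^2$, it follows that
\begin{equation}\label{eq:gain}
3\gamma(s)\ge\frac{9b(1+b)^2}{q_s^3}\cdot\frac{q_s}{q_s+T}>\theta\,\frac{9b(1+b)^2}{q_s^3}.
\end{equation}
By \eqref{eq:loss}, \eqref{eq:gain} and $a\le b$, it suffices to show that
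\[
\frac{9b(1+b)^2}{q_s^3}\ge\min\Big\{\frac43,\frac{4b}{1+b}\Big\}.
\]
For $b\le1/2$, this follows from $\{q_s/(1+b)\}^3\le(7/6)^3<9/4$. For $b\ge1/2$, use the identity
\[
27b(1+b)^2-4q_s^3=(1-b)\big\{27b(1+b)^2-(1-b)(1+2b)^2(2+b)^2\big\}.
\]
Since $(1+2b)(2+b)\le\frac94(1+b)^2$, the expression in braces is at least $(\frac{27}2-\frac{81}8)(1+b)^2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:new}]
Fix $y_1,y_2,y_3$ in the support of $P$, with $y_1$ farthest from $\mu$. Replacing some of the $y_i$ by $\sigma y_i$ gives eight triples, which form four pairs of mirror images. Define the \emph{gain} of a pair as the sum, over its two triples, of the integrand of \eqref{eq:new} at $\mu$ minus the integrand at $x$. We claim that the total gain of the four pairs is nonnegative, and that it is positive unless $d(x,y_1)=d(\mu,y_1)$.

The claim implies the theorem. The inequality follows because $\sigma$ preserves $P$. If equality holds, then $d(x,X_1)=d(\mu,X_1)$ almost surely on the event that $d(\mu,X_1)=\max_id(\mu,X_i)$. Given $X_1=y$, this event has positive probability for $P$-almost every $y$, so $d(x,X)=d(\mu,X)$ almost surely. The converse is clear.

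If $y_1=\mu$, all three points equal $\mu$ and the claim is immediate. Otherwise, rescale so that $d(\mu,y_1)=1$. Then $M=1$ at $\mu$ for all eight triples,\[
d(x,y_1)+d(x,\sigma y_1)\ge2,
\]
and the two triples of a pair have a common diameter $s\le2$. Call a pair \emph{wide} if $s\ge1$ and \emph{narrow} otherwise. Put
\[
t_1=\max\{d(x,y_1),d(x,\sigma y_1)\}-1\ge0,
\]
and note that $t_1=0$ forces both distances to equal one.

\emph{Wide pairs.} In a wide pair, one triple has $M\ge1+t_1$ at $x$, and the other has $M\ge1-t_1$. With $w=2/s-1\in[0,1]$, the gain is thus at least $\Phi_w(2t_1/s)$. By Lemma~\ref{lem:mono}, this is nonnegative, and positive if $t_1>0$. This proves the claim when all pairs are wide.

\emph{A narrow pair.} Suppose that some pair has diameter $v<1$. After exchanging some $y_i$ with $\sigma y_i$, it consists of $(y_1,y_2,y_3)$ and its mirror image, and the former has the smaller value of $M$ at $x$. Denote this value by $1-t$. For $j=2,3$,
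\[
d(y_1,\sigma y_j)\ge d(y_1,\sigma y_1)-d(\sigma y_1,\sigma y_j)\ge2-v.
\]
So the other three pairs have diameters in $[2-v,2]$ and are wide. If $t\le0$, the narrow pair has nonnegative gain, and the claim follows.

Let $t>0$. Then $d(x,y_i)\le1-t$ for all $i$, so $d(x,\sigma y_1)\ge1+t$ and $t_1\ge t$. We show that each wide pair, of diameter $s$, gains at least $\Gamma(s,t)$. Put $\tau=2t/s$. If $\tau\le w$, this follows from Lemma~\ref{lem:mono}, since then $\Phi_w(\tau)=\Gamma(s,t)$.

If $\tau>w$, the triple that contains $\sigma y_1$ has $W\ge w+\tau$. In the other triple, the diameter exceeds $v$ and so is attained by two points of the form $y_i,\sigma y_j$. Hence
\[
M\ge d(x,\sigma y_j)\ge s-(1-t),
\]
which means that $W\ge\tau-w$. As $\rho$ is even, the gain is again at least $\Gamma(s,t)$.

If $v>0$, the narrow pair gains at least $\Gamma(v,t)$. Averaging Lemma~\ref{lem:three} over the three wide pairs shows that the total gain is positive. If $v=0$ and $t<1$, the narrow pair has gain zero and the wide pairs have positive gains. If $v=0$ and $t=1$, the narrow pair has gain $-1$, and each wide pair gains at least $\Gamma(2,1)=1/2$. This proves the claim.
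\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rob}]
The first statement follows from dominated convergence.

For the second, use the notation of the previous proof; the case $y_1=\mu$ is trivial. At $\mu$, the integrand of a wide pair is $3/(w^2+3)\ge3/4$. If a narrow pair has $v>0$ and $w=2/v-1>1$, the other pairs have $W\le1/w$ at $\mu$. The four values of the integrand then sum to at least
\[
\frac3{w^2+3}+3-\frac3{3w^2+1}\ge3 .
\]
If $v=0$, the other three values equal one. Hence $D_T(\mu;P)\ge3/4$.

Finally, put $\kappa=(1-\varepsilon)^3\ge125/216$. Under contamination, the depth of $\mu$ is at least $3\kappa/4$, and that of $x$ is at most $\kappa D_T(x;P)+1-\kappa$. Any object at least as deep as $\mu$ thus satisfies
\[
D_T(x;P)\ge\frac74-\frac1\kappa\ge\frac{11}{500}.
\]
By the first statement, these objects form a bounded set.
\end{proof}

\end{document}
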